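# On the Smoothed and Worst-Case Complexity of Learning Some Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $r$ and $k$. We consider headless function-free Horn clauses whose literals have distinct predicates of arity at most $r$, and whose variables occur in at most $k$ literals each. Such a clause is to be learned from random labelled examples. We assume that dropping any literal, or splitting any variable, misclassifies at least a fraction $\gamma$ of the examples.

Suppose that the examples come from an arbitrary distribution and are perturbed before they are labelled. The perturbation inserts each possible fact over the domain, enlarged by four reserved constants, independently with a predicate-dependent probability of at least $\rho$. We show that the clause can then be recovered exactly, without any subsumption test. The time is polynomial in the numbers of predicates and constants, $1/\rho$ and $1/\gamma$.

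Without the perturbation, and for $r=5$, $k=3$, no polynomial-time learner with an NP oracle achieves an inverse polynomial advantage over guessing, unless the polynomial hierarchy collapses. This lower bound allows as hypotheses all constant-free programs with recursion, unary invented predicates, and stratified negation of invented predicates.

## 1 Introduction

Learning a clause in inductive logic programming (ILP) appears to require two nested searches. One must choose which argument positions share a variable, and then test the choice by $\vartheta$-subsumption. Gottlob, Leone and Scarcello [10] made this precise by proving that bounded ILP-consistency is $\Sigma_2^P$-complete. They obtained the same classification when a template of the clause is supplied, and when all its predicates are distinct. One purpose of their analysis was to locate tractable cases, by removing the sources of complexity that it exposes.

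Here we ask whether a learner really has to overcome these two sources. We study headless clauses with distinct predicates, bounded arity and boundedly many occurrences of each variable. Their treewidth is unrestricted, and both sources are present. We assume that *near misses*, the negative examples which show that a literal or a join is needed, have probability at least $\gamma$.

- **After random insertion of facts, both sources can be avoided.** Let the examples be arbitrary, but perturbed before labelling by independent insertions that may also mention four reserved constants. Then the target is exactly identifiable in time polynomial in the sizes of the signature and the domain, $1/\gamma$, and the inverse insertion rate (Theorem 7). The learner asks no queries and never evaluates a clause.

- **Without the insertions, even weak learning requires the second level.** For arity five and three occurrences, weak learning with an NP oracle is possible if and only if $\Sigma_2^P=\mathbf{RP}^{\mathbf{NP}}$ (Theorem 11). The hypothesis may be any constant-free program with recursion, unary invented predicates, and stratified negation of those predicates. This includes every Boolean combination of clauses.

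- **The two situations can be arbitrarily close.** A perturbation that changes at most a fraction $\varepsilon$ of the examples already suffices, at a cost polynomial in $1/\varepsilon$ (Corollary 8).

The positive result rests on a symmetry. When predicates are distinct, the values of each variable can be permuted separately without affecting the label. We give an easily computed statistic that vanishes when two groups of argument positions share no variable. When the groups are the two parts of one variable, its expectation is a sum of squares, which the near misses bound from below.

## 2 Preliminaries and Previous Results

### 2.1 Complexity Theory

It is $\Sigma_2^P$-complete to decide the validity of $\Phi=\exists x_1\cdots x_n\forall \bar y\,E$, where $E$ is in 3DNF. We call $\xi\in\{0,1\}^n$ a *witness* if $\forall\bar y\,E(\xi,\bar y)$ holds. One NP query decides whether a given $\xi$ is a witness.

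The class $\mathbf{RP}^{\mathbf{NP}}\subseteq\Sigma_2^P$ consists of the problems solvable in randomized polynomial time with an NP oracle and no false acceptances. Equality of the two classes gives $\Sigma_2^P\subseteq\Pi_2^P/\mathrm{poly}$, which collapses the polynomial hierarchy [19].

### 2.2 Inductive Logic Programming

The learner is given $m$ predicates, with arities between $1$ and $r$, and the constants $1,\ldots,L$, where $L\geq4$. A *fact* is a ground atom. An *example* is a set $I$ of facts, and a *clause* is a set $Q$ of atoms whose arguments are variables. Both are read as bodies of headless Horn clauses.

We write $Q\vdash_\vartheta I$ if $Q\sigma\subseteq I$ for some substitution $\sigma$. For a target $Q$, the example $I$ is *positive* in that case and *negative* otherwise. A learner receives independent random examples with their labels.

Let $\mathcal C_{r,k}$ be the class of clauses in which no predicate occurs twice, arities are at most $r$, and each variable occurs in at most $k$ literals. We write $Q_X$ for the set of literals of $Q$ that contain the variable $X$.

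**Definition 1.** A *relaxation* of $Q$ is obtained by one of two operations:

1. deleting one literal;
2. partitioning some $Q_X$ into nonempty sets $S,S'$, and replacing $X$ by a new variable throughout $S'$.

A *near miss* for a relaxation is an example subsumed by the relaxation but not by $Q$. The target has *margin* $\gamma$ under a distribution if, for every relaxation, the near misses have probability at least $\gamma$.

Some margin is necessary for identification. If the near misses for a relaxation $Q'$ have probability $\gamma$, then $Q$ and $Q'$ label $h$ examples identically with probability at least $1-h\gamma$. A learner that identifies each of them with probability $2/3$ therefore needs $h\geq1/(3\gamma)$, whatever its running time.

### 2.3 Complexity Results in ILP

Haussler [12] proved NP-hardness of learning existential conjunctive concepts. Ten Cate, Funk, Jung and Lutz [5] proved it for every class of conjunctive queries that contains the path queries. They also showed that membership queries make conjunctive queries efficiently PAC learnable. Cohen [7] obtained representation-independent lower bounds from cryptographic assumptions, which do not apply to learners with an NP oracle. For guarded clauses, consistency drops from $\Sigma_2^P$ to NP [8].

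Ko and Tzeng [14] studied other learning problems at the second level. By the argument of Pitt and Valiant [15], results such as theirs and those of [10] exclude learners with an NP oracle whose hypotheses stay in the target class, unless the hierarchy collapses. Theorem 11 allows much richer hypotheses and requires only weak accuracy.

Near misses go back to Winston [18]. Botta et al. [4] observed that relational learners fail on certain random problems around the phase transition of subsumption. Alphonse and Osmani [1] showed that supplied near misses let a data-driven learner solve these problems. Our learner is not told which examples are near misses.

Smoothed analysis is due to Spielman and Teng [17], and was applied to learning under perturbed product distributions in [13]. Our underlying distribution is arbitrary. At very small insertion rates, the occasional perturbed examples resemble local membership queries [2], but we place no upper bound on the rates. Exact identification from statistics was carried out for read-once formulas in [9]. We know of no earlier polynomial-time result for clauses of unbounded treewidth under perturbations of arbitrary distributions.

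## 3 The Smoothed Clause Identification Problem

We call the constants $1,2,3,4$ *spare*.

**Definition 2.** A *smoothed distribution* is specified by an arbitrary distribution on examples $B$ that mention no spare constant, and by a rate $\rho_p\in[0,1]$ for each predicate $p$. It generates $I=B\cup N$. Here $N$ contains each fact over $1,\ldots,L$ with predicate $p$ with probability $\rho_p$, independently of the other facts and of $B$.

The learner sees $I$ and the label of $I$. It knows neither the distribution of $B$ nor the rates.

Throughout this section, fix a nonempty $Q\in\mathcal C_{r,k}$ and a smoothed distribution under which $Q$ has margin $\gamma$. Assume that $\rho_p\geq\rho>0$ for every predicate of $Q$. Put

$$M=L^{(r-1)k},\qquad \tau=\frac{\rho^{2k}\gamma^3}{L^4M}.$$

For a variable $X$, the *swap at $X$* is the following permutation of the facts. It sends each instance $\ell\sigma$ of a literal $\ell\in Q_X$ to the instance obtained by exchanging the values $1$ and $2$ of $X$. The values of all other variables are kept, and all other facts are fixed. This is well defined because the predicates are distinct.

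**Lemma 3.** *The swap at $X$ preserves the distribution of $I$ and the label of every example.*

PROOF. The swap preserves predicates and moves only facts that contain a spare constant. Such facts never belong to $B$. They are therefore independent of each other and of all remaining facts, with probabilities that depend only on their predicates. This proves the first claim.

A substitution mapping $Q$ into $I$ yields one mapping $Q$ into the swapped example, by exchanging the values $1$ and $2$ of $X$. The swap is its own inverse, so the second claim follows. □

We next describe the negative examples from the viewpoint of one variable $X$. Let $\mathcal T$ be the set of assignments of constants to the variables of $Q_X$ other than $X$. Then $|\mathcal T|\leq M$. For $t\in\mathcal T$, let $\ell[t,a]$ be the instance of $\ell\in Q_X$ given by $t$ and $X=a$. For $S\subseteq Q_X$, let $S[t,a]=\{\ell[t,a]:\ell\in S\}$.

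- The *environment* $\omega$ consists of $B$ and of all facts of $I$ whose predicates do not occur in $Q_X$.
- An assignment $t$ is *feasible* if it extends to a substitution mapping $Q\setminus Q_X$ into $I$. Feasibility is determined by $\omega$.
- *Row $a$* is the set of facts of $I$ of the form $\ell[t,a]$.
- Row $a$ *fails* if it contains no $Q_X[t,a]$ with $t$ feasible. We denote this event by $F_a$.

The example is negative exactly when all rows fail. Given $\omega$, different rows depend on disjoint sets of insertions, so they are independent. Moreover, rows $1,2,3,4$ have the same distribution, up to the value of $X$. Define

$$P=\Pr[I\text{ negative}\mid\omega]=\prod_a\Pr[F_a\mid\omega],$$

$$\alpha(S,t)=\Pr[S[t,1]\subseteq I\text{ and }F_1\mid\omega].$$

The following lemma transfers an event at an arbitrary constant to a spare one.

**Lemma 4.** *For all $S\subseteq Q_X$, $t\in\mathcal T$ and constants $a$,*

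$$\Pr[S[t,a]\subseteq I\text{ and }F_a\mid\omega]\leq\rho^{-|S|}\alpha(S,t).$$

PROOF. Let $N_a$ be the part of row $a$ that belongs to $N$. If row $a$ contains $S[t,a]$ and fails, then its subset $N_a\cup S[t,a]$ also fails. Given $\omega$, the probability of this last event does not depend on $a$.

Row $1$ equals $N_1$, so that probability is $\Pr[F_1\mid S[t,1]\subseteq I,\omega]$. The claim follows from $\Pr[S[t,1]\subseteq I\mid\omega]\geq\rho^{|S|}$. □

We first recover the individual literals. For a fact $e$ that contains a spare constant, let

$$c(e)=\Pr[e\in I]\Pr[I\text{ negative}]-\Pr[e\in I\text{ and }I\text{ negative}].$$

**Lemma 5.**

*(i) If $e$ is not an instance of a literal of $Q$, then $c(e)=0$.*

*(ii) For each variable $X$ and each $\ell\in Q_X$, there is a $t$ such that $c(\ell[t,1])=c(\ell[t,2])\geq\tau$.*

PROOF. Let $p$ be the predicate of $e$. The presence of $e$ is independent of all other facts, and subsumption is monotone in the example. Hence

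$$c(e)=\rho_p\Pr[I\text{ is negative and }I\cup\{e\}\text{ is positive}].\tag{1}$$

This proves (i).

For (ii), put $S=Q_X\setminus\{\ell\}$. Let $g$ be the probability, given $\omega$, of a near miss for the deletion of $\ell$. Then $g\leq P$ and $\mathbb E[g]\geq\gamma$. In such a near miss, some failing row $a$ contains $S[t,a]$ for a feasible $t$. Lemma 4 gives

$$g\leq L\rho^{-(k-1)}\sum_{t\text{ feasible}}\alpha(S,t).$$

Let $t$ be feasible. If $I$ is negative and contains $S[t,1]$, then adding $\ell[t,1]$ makes it positive. Given $\omega$, this situation has probability

$$\alpha(S,t)\prod_{a\neq1}\Pr[F_a\mid\omega]\geq\alpha(S,t)P.$$

By (1) and Jensen's inequality,

$$\sum_{t\in\mathcal T}c(\ell[t,1])\geq\rho\,\mathbb E\Big[P\sum_{t\text{ feasible}}\alpha(S,t)\Big]\geq\frac{\rho^k}{L}\mathbb E[g^2]\geq\frac{\rho^k\gamma^2}{L}.$$

Some term is therefore at least $\rho^k\gamma^2/(LM)\geq\tau$. By Lemma 3, the value for $\ell[t,2]$ is the same. □

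Once each literal is known up to renaming, it remains to decide which variables of different literals coincide. This is the choice left open in the template problem of [10].

A *port* is a pair $d=(\ell,X)$ with $\ell\in Q_X$, and we say that $X$ *owns* it. For instance, $\leftarrow p(X,Y)\wedge q(Y,Z)\wedge s(Z,X)$ has six ports, which must be grouped into three pairs.

For $d=(\ell,X)$, let $n_d(a,b)$ count the assignments $w$ to the other variables of $\ell$ for which both $\ell[w,a]$ and $\ell[w,b]$ belong to $I$. For the first port of $p$ above, it counts the constants $y$ with $p(a,y),p(b,y)\in I$. Computing it requires knowledge of $\ell$ alone.

For a nonempty set $S$ of ports, define

$$J_S(a,b)=\prod_{d\in S}n_d(a,b),$$

$$K_S=J_S(1,3)-J_S(1,4)-J_S(2,3)+J_S(2,4).$$

For disjoint nonempty sets $S,S'$ of ports with $|S|+|S'|\leq k$, put

$$z(S,S')=\mathbb E\big[K_SK_{S'}\cdot\mathbf 1[I\text{ negative}]\big].$$

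**Lemma 6.**

*(i) If no variable owns both a port in $S$ and a port in $S'$, then $z(S,S')=0$.*

*(ii) If $S\cup S'$ is the set of all ports of one variable, then $z(S,S')\geq4\tau$.*

PROOF. *Part (i).* The swap at the owner of $d$ exchanges $1$ and $2$ in the arguments of $n_d$. A swap at any other variable only permutes the assignments being counted, and leaves $n_d$ unchanged.

Apply the swap at every variable that owns a port in $S$. This negates $K_S$ and preserves $K_{S'}$. By Lemma 3, $z(S,S')=-z(S,S')$.

*Part (ii).* Let $X$ be the variable, and regard $S,S'$ as a partition of $Q_X$. Let $w=(w_\ell)_{\ell\in S}$ range over all families in which $w_\ell$ assigns the variables of $\ell$ other than $X$. Different members of a family need not agree on shared variables.

Let $u_w(a)$ be the indicator that $\ell[w_\ell,a]\in I$ for all $\ell\in S$. Define $v_{w'}(a)$ in the same way for $S'$. Expanding the products gives $J_S(a,b)=\sum_wu_w(a)u_w(b)$, and thus

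$$K_S=\sum_w\big(u_w(1)-u_w(2)\big)\big(u_w(3)-u_w(4)\big).$$

Write

$$D_{w,w'}(a,b)=\big(u_w(a)-u_w(b)\big)\big(v_{w'}(a)-v_{w'}(b)\big).$$

Then

$$K_SK_{S'}=\sum_{w,w'}D_{w,w'}(1,2)\,D_{w,w'}(3,4).$$

Condition on an environment with $P>0$ and on $I$ being negative. The latter condition restricts each row separately. Hence the four spare rows remain independent and identically distributed.

Let $C_{w,w'}$ be the covariance of $u_w(1)$ and $v_{w'}(1)$ given $\omega$ and $F_1$. The two factors of each summand above are independent, and each has expectation $2C_{w,w'}$. Therefore

$$z(S,S')=4\,\mathbb E\Big[P\sum_{w,w'}C_{w,w'}^2\Big],\tag{2}$$

where environments with $P=0$ contribute zero.

Each feasible $t$ induces a pair $(w,w')$ by restriction, and different assignments induce different pairs. For this pair, $u_w(1)v_{w'}(1)=0$ whenever row $1$ fails. Consequently,

$$|C_{w,w'}|=\frac{\alpha(S,t)\alpha(S',t)}{\Pr[F_1\mid\omega]^2}\geq\alpha(S,t)\alpha(S',t).\tag{3}$$

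Let $g$ be the probability, given $\omega$, of a near miss for splitting $X$ along $S,S'$. Such a near miss contains $S[t,a]$ and $S'[t,a']$ for some feasible $t$. Since all rows fail, $a\neq a'$. Independence of the rows and Lemma 4 give

$$g\leq L^2\rho^{-k}\sum_{t\text{ feasible}}\alpha(S,t)\alpha(S',t).\tag{4}$$

By (3), (4) and the Cauchy–Schwarz inequality,

$$\sum_{w,w'}C_{w,w'}^2\geq\frac{\rho^{2k}g^2}{L^4M}.$$

Substitute this into (2), and use $P\geq g$ and $\mathbb E[g^3]\geq\gamma^3$. □

Expressing squared covariances through independent copies is familiar from independence testing [11]. Here the copies are four constants inside one example. They share the environment, which the learner cannot analyse. The squares prevent contributions from different environments from cancelling.

**Theorem 7.** *Fix $r$ and $k$. There is an algorithm with the following property. Suppose that a nonempty $Q\in\mathcal C_{r,k}$ has margin $\gamma$ under a smoothed distribution whose rates are at least $\rho$ on the predicates of $Q$. Given $\rho,\gamma,\delta$ and random labelled examples, the algorithm outputs $Q$, up to renaming of variables, with probability at least $1-\delta$. Its running time is polynomial in $m$, $L$, $1/\rho$, $1/\gamma$ and $\log(1/\delta)$.*

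PROOF. *Finding the literals.* Estimate every $c(e)$ to within $\tau/3$, and mark $e$ if its estimate exceeds $\tau/2$. By Lemma 5, all marked facts are instances of literals of $Q$, and every literal has marked instances.

For each predicate with marked facts, form an atom in which two positions share a variable exactly when they agree in all its marked facts. This is Plotkin's generalization of those facts [16].

Positions holding the same variable in the true literal $\ell$ always agree. Positions holding different variables $X,Y$ disagree in at least one of the marked facts $\ell[t,1],\ell[t,2]$ supplied by Lemma 5(ii), because $t(Y)$ cannot equal both $1$ and $2$. Thus every literal is recovered up to renaming, and the ports are known.

*Finding the variables.* Using fresh examples, estimate every $z(S,S')$ to within $\tau/3$. Call the pair *linked* if its estimate exceeds $\tau/2$. Call a set $C$ of ports *closed* if no linked pair has $S\subseteq C$ and $S'\cap C=\emptyset$.

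By Lemma 6(i), every union of port sets of variables is closed. If $C$ contains some but not all ports of a variable, then Lemma 6(ii) supplies a linked pair showing that $C$ is not closed. The minimal nonempty closed sets are therefore exactly the port sets of the variables. They have size at most $k$ and can be found by enumeration. This determines $Q$.

*Running time.* There are at most $mL^r$ facts and $O(m^k)$ pairs $(S,S')$. Each $c(e)$ is computed from three probabilities, and $|K_SK_{S'}|\leq4M$. By Hoeffding's inequality and a union bound,

$$O\big(M^2\tau^{-2}\log(mL/\delta)\big)$$

examples give all estimates with probability at least $1-\delta$. Each statistic is computable in polynomial time on each example. □

The theorem covers both almost unperturbed and entirely random data.

**Corollary 8.** *Fix $r,k$ and a constant confidence, and let $Q\in\mathcal C_{r,k}$ be nonempty.*

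*(i) Suppose that $Q$ has margin $\gamma$ under an arbitrary distribution that avoids the spare constants. For $0<\varepsilon\leq1/2$, smoothing with all rates equal to $\varepsilon/(mL^r)$ changes an example with probability at most $\varepsilon$. It makes $Q$ identifiable in time polynomial in $m,L,1/\gamma,1/\varepsilon$.*

*(ii) Suppose that all facts are independent, with arbitrary predicate-dependent probabilities, and that $Q$ has at least two literals and margin $\gamma$. Then $Q$ is identifiable in time polynomial in $m,L,1/\gamma$.*

PROOF. In (i), $N$ is empty with probability at least $1-\varepsilon$, independently of $B$. The smoothed margin is thus at least $\gamma/2$.

In (ii), take $B=\emptyset$. For a predicate $p$ of $Q$, every near miss for deleting another literal contains a $p$-fact. Hence $\rho_p\geq\gamma/L^r$. □

## 4 Further Complexity Results

We now show that the margin alone does not make learning feasible, even for a much more liberal learner.

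**Definition 9.** A *monadic program* is a finite set of constant-free, function-free rules whose heads have invented predicates of arity at most one. Bodies may contain positive atoms over the predicates of the examples, and positive or negated atoms over invented predicates. Recursion is allowed, and negation is stratified. Variables range over the constants of the example. The program accepts if it derives a designated nullary atom.

The lengths of the bodies are unrestricted. Nullary invented predicates already express all Boolean circuits over subsumption tests.

The *product* $A\times H$ of two examples contains $q((a_1,g_1),\ldots,(a_d,g_d))$ exactly when $q(\bar a)\in A$ and $q(\bar g)\in H$. We take all pairs as its constants. The next lemma is an invariance argument of the kind used for unary negation [6].

**Lemma 10.** *Let the automorphisms of $H$ act transitively on its constants, and let $\Pi$ be a monadic program. Suppose that, for each rule, the set $\beta$ of its atoms over example predicates satisfies*

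$$\beta\vdash_\vartheta A\ \Longrightarrow\ \beta\vdash_\vartheta H.$$

*Then $\Pi$ gives the same answer on $A$ and on $A\times H$.*

PROOF. We use induction over the strata and their rounds of rule application. The claim is that a unary invented predicate holds of $(a,g)$ exactly when it holds of $a$, and that the nullary predicates agree.

By the induction hypothesis, a rule application in $A\times H$ projects to one in $A$. Conversely, let a rule apply in $A$ through $\sigma$. Its atoms over example predicates map into $H$ through some $\kappa$, which we extend arbitrarily to its other variables. After composing with an automorphism, we may assume that $\kappa$ sends the head variable, if any, to any prescribed $g$. By the induction hypothesis, $(\sigma,\kappa)$ applies the rule in $A\times H$. □

A *weak learner* is a randomized algorithm that, given $\gamma$, runs in time polynomial in $m,L,1/\gamma$. For some constant $c$ and every distribution under which the target has margin $\gamma$, it must output, with probability at least $2/3$, a hypothesis of accuracy at least $1/2+(mL)^{-c}$.

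**Theorem 11.** *The class $\mathcal C_{5,3}$ has a weak learner that uses an NP oracle and outputs monadic programs if and only if $\Sigma_2^P=\mathbf{RP}^{\mathbf{NP}}$.*

PROOF. *If part.* Up to renaming, the class has $2^{O(m\log(m+1))}$ clauses over the given predicates. With high probability, every one of them that is consistent with a sample of polynomial size has accuracy at least $3/4$ [3]. Prefix search with $\Sigma_2^P$ queries finds such a clause. Under the assumption, these queries can be answered with high probability using an NP oracle.

*Only if part.* Let $\Phi=\exists x_1\cdots x_n\forall\bar y\,E$ be given. We use the encoding by falsifying triples from [10], and a choice gadget in the style of [12, 5].

Let $G$ be the following set of atoms over the variables of $\Phi$.

- For each conjunct $E_l$ of $E$, it has a ternary atom $p_l$ on the variables of $E_l$. Let $R(p_l)\subseteq\{0,1\}^3$ be the set of triples that falsify $E_l$.
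- For each $i$ and $b\in\{0,1\}$, it has the atom $\mathit{set}_{i,b}(x_i)$. Let $R(\mathit{set}_{i,b})=\{b\}$. We call $\mathit{set}_{i,0}$ and $\mathit{set}_{i,1}$ *twins*.

A *Boolean solution* of a set of such atoms is a $0/1$ assignment that puts the arguments of each $q$-atom in $R(q)$. For $\xi\in\{0,1\}^n$, let $G_\xi$ consist of the $p_l$-atoms and the atoms $\mathit{set}_{i,\xi_i}(x_i)$. Then $G_\xi$ has no Boolean solution exactly when $\xi$ is a witness.

*The targets.* Put $s=n|\Phi|$. For each predicate $q$ of $G$ and each $j\in\mathbb Z_s$, introduce a predicate $q^j$ with two extra leading arguments. Let

$$Q_\xi^\circ=\{q^j(U,V,\bar z^j):j\in\mathbb Z_s,\ q(\bar z)\in G_\xi\},$$

where each $j$ has its own copy $z^j$ of each variable $z$.

To obtain $Q_\xi$, give each argument position its own variable. Then connect the positions that previously held the same variable by a chain of binary literals, each with a new *equality predicate*. Do this identically for all $\xi$.

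We have $Q_\xi\in\mathcal C_{5,3}$, and these clauses differ only in the choice of twins. On examples where every equality predicate is the identity relation, $Q_\xi$ is equivalent to $Q_\xi^\circ$.

*The main examples.* In the following examples, all equality predicates are the identity relation.

For $\iota\in\{1,\ldots,n\}^{\mathbb Z_s}$, the example $A_\iota$ has constants $u$, $v$ and $(z,j,b)$, where $z$ is a variable of $G$, $j\in\mathbb Z_s$ and $b\in\{0,1\}$. For each $j,b$, it contains

$$q^j\big(u,v,(z_1,j,b),\ldots,(z_d,j,b)\big)$$

for every atom $q(z_1,\ldots,z_d)$ of $G$ except the one with predicate $\mathit{set}_{\iota_j,1-b}$.

The example $H$ has constants $\mathbb Z_s$. It contains

$$q^j(g,g',g+c_1,\ldots,g+c_d)$$

exactly when $g'-g\neq j$ or $(c_1,\ldots,c_d)\in R(q)$. All translations of $\mathbb Z_s$ are automorphisms of $H$.

*Fact a). If $\xi$ is a witness, then $Q_\xi$ subsumes every $A_\iota$ and no $A_\iota\times H$.*

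For the first claim, map $U,V,z^j$ to $u,v,(z,j,\xi_{\iota_j})$. For the second, a map into the product would project to $H$. Let $g,g'$ be the images of $U,V$, and put $j=g'-g$. Subtracting $g$ from the images of the variables $z^j$ gives a Boolean solution of $G_\xi$, a contradiction.

Now let $\beta$ be any constant-free set of atoms over the predicates $q^j$. For each $j$, take its atoms with superscript $j$, erase the superscript and the first two arguments, and split the result into components connected by shared variables. We call these components the *$j$-parts* of $\beta$.

A part that contains no pair of twins *proposes* the assignment $\xi$ in which $\xi_i=1$ exactly when $\mathit{set}_{i,1}$ occurs in the part.

*Fact b). If $\beta\nvdash_\vartheta H$ and no part of $\beta$ proposes a witness, then for uniform $\iota$,*

$$\Pr[\beta\vdash_\vartheta A_\iota]\leq e^{-|\Phi|}.$$

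We may assume that some $\sigma$ maps $\beta$ into some $A_\iota$. The variables in first positions, those in second positions, and those in the $j$-parts for the various $j$ then form pairwise disjoint sets.

Fix $j$, and suppose that all $j$-parts have Boolean solutions. Extend these by sending variables in second positions to $j$ and all remaining variables to $0$. This maps $\beta$ into $H$, which is impossible. Hence some $j$-part has no Boolean solution.

Suppose that this part proposed an assignment $\xi$. Then $\sigma$, followed by $(z,j,b)\mapsto z$, would map it into $G_\xi$. Thus $G_\xi$ would have no Boolean solution, and $\xi$ would be a witness. The part therefore contains both twins for some index $i(j)$.

Since the part is connected, any map into an $A_\iota$ uses a single value of $b$ on it. For each $b$, one twin of index $\iota_j$ is missing. So $\beta\vdash_\vartheta A_\iota$ requires $\iota_j\neq i(j)$ for every $j$. This has probability $(1-1/n)^s\leq e^{-|\Phi|}$, which proves Fact b).

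*The near misses.* For each of the polynomially many relaxations, start with all facts over two constants $0,1$.

- For the deletion of a literal, remove all facts with its predicate.
- For a split of $X$ along $S,S'$, remove from the predicates of $S$ all facts with $1$ in the position of $X$. From the predicates of $S'$, remove all facts with $0$ in that position.

Whenever a predicate has a twin, treat the twin identically. These examples then do not depend on $\xi$. For every $\xi$, each is a near miss for the corresponding relaxation of $Q_\xi$.

*The reduction.* All these examples fit in a common domain of size $L$, with $m$ and $L$ polynomial in $|\Phi|$. Put $\varepsilon=(mL)^{-c}$, and choose a power of two $\mu\in(\varepsilon/4,\varepsilon/2]$.

With probability $\mu$, supply a uniformly chosen near miss, labelled negative. Otherwise choose $\iota$ uniformly and, by a fair coin, supply either $A_\iota$ labelled positive or $A_\iota\times H$ labelled negative. Padding $n$ and the list of near misses to powers of two makes this sampling exact. Every $Q_\xi$ has a known inverse polynomial margin under this distribution.

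Run the learner within its time bound, and let $\Pi$ be its output. Eliminate the equality atoms from each rule by unifying their variables. This preserves the answers on the main examples. Use the NP oracle to test every assignment proposed by a part of a resulting rule. Accept exactly when a witness is found.

An invalid $\Phi$ is never accepted. If $\Phi$ is valid, the labels agree with $Q_\xi$ for a witness $\xi$, by Fact a). Thus, with probability at least $2/3$, the program $\Pi$ has accuracy at least $1/2+\varepsilon$.

Suppose that such a $\Pi$ has $w$ rules and proposes no witness. By Fact b) and Lemma 10, it distinguishes $A_\iota$ from $A_\iota\times H$ with probability at most $we^{-|\Phi|}$. Its accuracy is then at most

$$\tfrac12+\mu+we^{-|\Phi|}.$$

Since $w$ and $1/\varepsilon$ are polynomial in $|\Phi|$, this is below $1/2+\varepsilon$ for all sufficiently large $\Phi$, a contradiction. Hence $\Sigma_2^P\subseteq\mathbf{RP}^{\mathbf{NP}}$. □

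After four spare constants are added, Corollary 8(i) applies to these same distributions. This gives no algorithm for $\Sigma_2^P$, because the reduction would have to label the perturbed examples without knowing a witness. It shows that a small fraction of randomly perturbed, correctly labelled examples can replace the entire search at the second level.

Both theorems have limits. The proof of Theorem 7 uses the distinctness of predicates and the spare constants, and its exponent grows with $r$ and $k$. We do not know whether these restrictions can be removed. Theorem 11 does not cover invented predicates of arity two or more, and so it is not a representation-independent lower bound.
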